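# Revising Horn Theories from Entailment: Additions Are Exponentially Harder than Deletions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A revision algorithm is given a theory that is a few edits away from an unknown target, and must identify the target by asking queries. We determine the worst-case number of queries needed to revise an acyclic definite Horn theory when the queries concern entailment. Let the initial theory have depth at most $k$ and at most $r$ rules per head, where $r,k\ge2$. Up to factors polynomial in the number of edits and in the logarithm of the theory's size, the answer is $r$ if the edits are deletions, and $r^k$ if additions are allowed. The algorithms are deterministic, run in polynomial time, and use Horn hypotheses. The lower bounds are unconditional for Horn hypotheses of polynomial size. If one-way functions exist, the same dependence on $r$ and $r^k$ is necessary for polynomial-time algorithms with arbitrary hypotheses. Thus Horn theories, although efficiently learnable from entailment, cannot be efficiently revised, even when the initial theory is a binary tree.

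**Keywords:** theory revision, Horn formulas, learning from entailment, query learning, lower bounds

## 1. Introduction

A rule base is rarely learned from nothing. Usually someone has written down a large theory that is nearly right, and the task is to repair it. Many systems have been built for this purpose (see, e.g., Koppel et al., 1994; Ourston and Mooney, 1994). Their premise is that the cost of a repair should depend on how much is wrong, and hardly at all on how much is right. Formally, a revision algorithm is *efficient* if its number of queries is polynomial in the edit distance $d$ to the target and polylogarithmic in the size of the initial theory and the number of variables. For an empty initial theory this is essentially attribute-efficient learning (Blum et al., 1995).

Mooney (1995) analyzed revision in the PAC model, and Goldsmith et al. (2002, 2004) analyzed it in query models. Consider a Horn formula with $m$ clauses and $n$ variables, with truth assignments as examples. Goldsmith et al. (2004) revise it with $O(dm^3+m^4)$ queries if all edits are deletions. Goldsmith and Sloan (2005) also allow additions, for two subclasses. They use $O(dm^3\log n)$ queries for acyclic formulas of depth 1, and $O(m^5+dm^3+d\log n)$ queries for definite formulas with distinct heads.

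Goldsmith and Sloan point out that additions have proved harder than deletions, both for systems and for theorists. They close by asking how the complexity of revising acyclic formulas depends on the depth, whether it is fixed-parameter tractable in the depth, and whether it is governed by the number of clauses that share a head.

We answer these three questions for definite theories in the entailment model. The answers also show that the gap between additions and deletions is inherent, and can be exponential.

### 1.1 Revision with Entailment Queries

A rule base is used to derive conclusions from facts. In *learning from entailment* (Frazier and Pitt, 1993), the examples have this form: an example is a clause, and it is positive if the target entails it. A membership query asks whether given facts yield a given conclusion. An equivalence query proposes a theory and, if the theory is wrong, receives a clause on which it disagrees with the target. The oncologist in Goldsmith and Sloan's motivating example, who is asked whether certain symptoms warrant a diagnosis, is answering a membership query of this kind.

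Horn theories are learnable in polynomial time both from entailment and from truth assignments (Frazier and Pitt, 1993; Angluin et al., 1992). For revision, the difference between the two models matters. The direct way to decide whether an assignment satisfies the target takes one entailment query for every possible head, which is already more than an efficient revision algorithm can afford. All results of this paper concern entailment.

### 1.2 Classes of Horn Theories Considered

The initial theory is definite and acyclic. Its *depth* $k$ is the length of its longest chain of rules. Its *multiplicity* $r$ is the largest number of rules with a common head. The notation $\tilde O$ hides factors polynomial in $d$ and $\log(m+n)$. For $r,k\ge2$ we prove the following bounds, in which the lower bounds hold up to factors of the same kind.

| Edits allowed | Upper bound | Lower bound |
|---|---|---|
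| Deletions | $O(r\,d^2\log n)$ | $r$ |
| Additions, with or without deletions | $O\big(r^k\,d^4(d+\log(m+n))^3\big)$ | $r^k$ |

#### 1.2.1 Deletions

The bound for deletions (Theorem 5) depends on neither the depth nor the number of rules. So every acyclic theory of bounded multiplicity can be revised efficiently under deletions.

Finding a *wrong* rule by bisecting a derivation goes back to Shapiro (1983). The harder task is to find the cause of a *missing* conclusion, where there is no derivation to bisect. We bisect a minimal explanation of the failure instead. The balancing step resembles search in acyclic graphs of bounded degree (see Courtiel et al., 2023), but here the explanation may itself rest on wrong rules.

#### 1.2.2 Additions

The general algorithm (Theorem 13) allows new literals, new rules, deletions, and changes of heads. Bodies may have any size, and the target may be cyclic. For distinct heads ($r=1$) it uses $\tilde O(k+1)$ queries, and it never uses more than $\tilde O(m+1)$. It combines the ordered list of negative examples of Angluin et al. (1992) with weighted-majority prediction of rule bodies.

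The lower bound already holds for a *taxonomy*, a tree in which each node implies its parent. A few additions can turn some of the leaves into the internal gates of a circuit. Asserting any other leaf produces the circuit's conclusion anyway, so the learner cannot find the gates by testing leaves in groups.

This gives an unconditional bound for Horn hypotheses (Theorem 15), and a bound for arbitrary hypotheses if one-way functions exist (Theorem 16). The second bound has to be computational. With unlimited time and arbitrary hypotheses, the halving algorithm (Littlestone, 1988) needs only $O(d\log(m+n+d))$ queries.

The closest earlier lower bound is that of Goldsmith et al. (2002) for monotone DNF with restricted hypotheses. A monotone DNF corresponds to rules with a common head, so their result is a precursor of our bound in terms of $r$. Servedio (2000) used one-way functions to separate learning from attribute-efficient learning for a specially constructed class. Our separation concerns a standard class, and one that *is* attribute-efficiently learnable, as Theorem 13 shows when the initial theory is empty.

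### 1.3 Overview of the Rest of the Paper

Section 2 fixes the model. Sections 3 and 4 present the two algorithms, Section 5 the lower bounds, and Section 6 some remaining questions.

## 2. Preliminaries

Let $V$ be a set of $n\ge2$ variables. We write $\overline X$ for $V\setminus X$ and $X+v$ for $X\cup\{v\}$. Logarithms are to base 2.

A *rule*, or *clause*, $B\to h$ has a *body* $B\subseteq V$ and a *head* $h\in V$. A *theory* is a finite list of rules. A set $X$ *violates* $B\to h$ if $B\subseteq X$ and $h\notin X$. It is *$H$-closed* if it violates no rule of the theory $H$. Intersections of $H$-closed sets are $H$-closed. The least $H$-closed superset of $X$ is written $\mathrm{cl}_H(X)$, and forward chaining computes it in polynomial time. The theory $H$ *entails* $X\to u$ if $u\in\mathrm{cl}_H(X)$.

The *graph* of a theory has an edge from each body variable of a rule to that rule's head. The theory is *acyclic* if this graph is, and its *depth* is then the largest number of edges on a path (Angluin, 1987).

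The initial theory is $\varphi$ and the target is $\psi$. We abbreviate
$$X^*=\mathrm{cl}_\psi(X).$$
In Sections 3 and 4, $\varphi$ is acyclic, with $m$ rules, depth $k$, and multiplicity $r$. We fix a linear order $\prec$ on $V$ in which the body variables of each rule of $\varphi$ precede its head.

### 2.1 Revision

A *deletion* removes a variable from a body, or removes a rule. An *addition* adds a variable to a body, or adds a rule with empty body. The *general model* allows both, and also allows the head of a rule to be replaced. The *distance* from $\varphi$ to a target is the least number of permitted edits that yield an equivalent theory. We take $\psi$ to be the result of at most $d$ edits, where $d\ge1$. Goldsmith and Sloan (2005) do not permit new rules; Section 5 treats that restriction too.

The query $\mathrm{MQ}(X\to u)$ tells whether $u\in X^*$. The query $\mathrm{EQ}(H)$ returns "correct" if $H$ and $\psi$ entail the same clauses. Otherwise it returns a clause, chosen by the teacher, that exactly one of them entails. An algorithm *succeeds* when it receives the answer "correct". Polynomial time means polynomial in $m$, $n$ and $d$.

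Note that $|\overline X|$ membership queries compute $X^*$, and hence decide whether $X$ is $\psi$-closed.

### 2.2 Binary Search for a Wrong Rule

Both algorithms use the following procedure, BLAME, a version of Shapiro's (1983) method.

**Lemma 1** *Given a clause entailed by $H$ but not by $\psi$, one can find a rule of $H$ not entailed by $\psi$ with $O(\log n)$ membership queries.*

**Proof** Let the clause be $A\to u$. Forward chaining in $H$ gives sets $A=A_0\subset\dots\subset A_t$, each with one more variable than the last, such that $u\in A_t$. Since $u\notin A_0^*$ and $u\in A_t^*$, binary search finds $i$ with $u\notin A_i^*$ and $u\in A_{i+1}^*$. Let $B\to h$ be the rule applied at that step. Then $B\subseteq A_i$. Also $h\notin A_i^*$, since otherwise $A_{i+1}^*=A_i^*$. So $\psi$ does not entail $B\to h$. ∎

Each algorithm keeps a list $K$, initially $\varphi$, and removes from it only rules that $\psi$ does not entail. Every removed rule was edited, so at most $d$ are removed.

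## 3. Revision with Deletions

In this section all edits are deletions. Every rule $B\to h$ of $\psi$ therefore has an *origin* $O\to h$ in $\varphi$, with $B\subseteq O$ and $|O\setminus B|\le d$.

### 3.1 Algorithm and Analysis

Fix a theory $H$ whose rules respect $\prec$ and whose multiplicity is at most $\rho\ge1$. Call $U$ *open* if $\overline U$ is $H$-closed. Equivalently, every rule of $H$ with head in $U$ has a body variable in $U$. These are unfounded sets in the sense of Van Gelder et al. (1991). Unions of open sets are open.

Let $Z$ be open and $w\notin Z$. A *cone of $w$ over $Z$* is an inclusion-minimal set $U$ such that
$$w\in U,\qquad U\cap Z=\emptyset,\qquad Z\cup U\text{ is open}.\tag{1}$$
A cone is a minimal explanation of why $w$ is not derived, given that nothing in $Z$ is.

**Lemma 2** *Let $Z$ be open.*

*(i) Inside any set satisfying (1), a cone of $w$ over $Z$ can be found in polynomial time.*

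*(ii) If $U$ is such a cone and $v\in U$, then $H$ entails $(\overline{Z\cup U}+v)\to w$.*

*(iii) If moreover $|U|\ge2$, one can find in polynomial time a variable $w'$ and a cone $U'\subseteq U\setminus\{w\}$ of $w'$ over $Z$ with $|U|/(4\rho)\le|U'|\le|U|/2$.*

**Proof** Let $U$ satisfy (1), and put $X=\overline{Z\cup U}$. For $v\in U$, the set $\mathrm{cl}_H(X+v)$ misses $Z$, because $\overline Z$ is $H$-closed. If it also misses $w$, then $U\setminus\mathrm{cl}_H(X+v)$ is a smaller set satisfying (1). Conversely, if a proper subset $U_0$ of $U$ satisfies (1), then $w\notin\mathrm{cl}_H(X+v)$ for every $v\in U\setminus U_0$. This proves (ii), and repeated shrinking proves (i).

For (iii), let $U^-=\{v\in U:v\prec w\}$. Since $H$ respects $\prec$, the set $Z\cup U^-$ is open. Each rule with head $w$ whose body misses $Z$ has a body variable in $U^-$. Choose a cone of that variable over $Z$ inside $U^-$. These cones together with $w$ satisfy (1), so by minimality they cover $U\setminus\{w\}$.

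Thus a cone of size $p\ge2$ contains a strictly smaller cone of size at least $(p-1)/\rho\ge p/(2\rho)$. Descend in this way from $U$, and stop at the first cone of size at most $|U|/2$. ∎

Call a set $X$ *$y$-direct* if $y\notin X$ and every rule of $\psi$ with head $y$ whose body lies in $X^*$ has its body in $X$. For a $y$-direct set, $y\in X^*$ holds exactly when $X$ contains the body of a rule of $\psi$ with head $y$. The intersection of two $y$-direct sets is $y$-direct, since $(X\cap X')^*\subseteq X^*\cap X'^*$.

The next lemma describes the procedure LOCATE.

**Lemma 3** *Given a clause $A\to u$ entailed by $\psi$ but not by $H$, one can find one of the following with $O(\rho\log n+rd)$ membership queries:*

*(a) a clause entailed by $H$ but not by $\psi$;*

*(b) a variable $y$ and an $H$-closed, $y$-direct set $X$ with $y\in X^*$.*

**Proof** We maintain an open set $Z$, a variable $w$, and a cone $U$ of $w$ over $Z$, such that
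$$w\in(\overline{Z\cup U})^*.\tag{2}$$
Initially $Z=\emptyset$, $w=u$, and $U$ is a cone inside $\overline{\mathrm{cl}_H(A)}$.

While $|U|\ge2$, take $w'$ and $U'$ from Lemma 2(iii), put $X'=\overline{Z\cup U'}$, and ask $\mathrm{MQ}(X'\to w')$.

- If the answer is yes, replace $(w,U)$ by $(w',U')$.
- If it is no, record $(X',w',U')$ and replace $Z$ by $Z\cup U'$. Then replace $U$ by a cone of $w$ over the new $Z$ inside $U\setminus U'$. The set $\overline{Z\cup U}$ can only grow, so (2) still holds.

Each step multiplies $|U|$ by at most $1-1/(4\rho)$. After $O(\rho\log n)$ steps, $U=\{w\}$. Put $y=w$ and $X=\overline{Z+y}$. Then $X$ is $H$-closed and $y\in X^*\setminus X$.

For each rule $O\to y$ of $\varphi$, choose $\min\{d+1,|O\setminus X|\}$ variables of $O\setminus X$, and test whether they lie in $X^*$. All of these variables belong to $Z$.

Suppose a tested variable $v$ lies in $X^*$. It belongs to $U'$ for some recorded triple $(X',w',U')$, and $X\subseteq X'$. So $v\in X'^*$, and hence $w'\notin(X'+v)^*$. By Lemma 2(ii), $H$ entails $(X'+v)\to w'$. This is outcome (a).

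Suppose no tested variable lies in $X^*$. Let $B\to y$ be a rule of $\psi$ with $B\subseteq X^*$, and let $O\to y$ be its origin. The variables tested for this origin all lie in $O\setminus B$, so there were at most $d$ of them. Hence all of $O\setminus X$ was tested, and $B\subseteq X$. Thus $X$ is $y$-direct, which is outcome (b). ∎

The algorithm stores the results of LOCATE in *slots* $(X_i,y_i)$.

**Algorithm 1** REVISEDELETIONS$(\varphi,d)$

```
 1  K := φ; start with no slots
 2  repeat at most d+1 times
 3     H := K, plus each rule (O ∩ X_i → y_i) such that (X_i, y_i) is a slot,
            (O → y_i) is in φ, and MQ(O ∩ X_i → y_i) = yes
 4     if EQ(H) = "correct" then return H, else let c be the counterexample
 5     if H does not entail c then
 6        run LOCATE(H, c); if it returns a clause, let c be that clause
 7     if H entails c then remove BLAME(H, c) from K
 8     else                                  {LOCATE returned X and y}
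 9        if some slot i has y_i = y and MQ(X_i ∩ X → y) = yes
10           then X_i := X_i ∩ X for one such i
11           else open a new slot (X, y)
12  return "failure"
```

The rules of $H$ outside $K$ are entailed by $\psi$, so BLAME does return a rule of $K$. Also, $H$ respects $\prec$ and has multiplicity at most $\rho=r(d+1)$.

**Lemma 4** *If $\psi$ is obtained from $\varphi$ by at most $d$ deletions, Algorithm 1 receives at most $d$ counterexamples.*

**Proof** Each $X_i$ is $y_i$-direct and has $y_i\in X_i^*$. So the set $C_i$ of rules of $\psi$ with head $y_i$ and body inside $X_i$ is nonempty. The sets $C_i$ only shrink. They are pairwise disjoint, because if a new slot shared a rule with slot $i$, the test in Line 9 would have succeeded.

Fix a slot $i$, and a rule $B\to y_i$ that is still in $C_i$ at the end of the run. Let $O\to y_i$ be its origin. Throughout the life of the slot, $B\subseteq O\cap X_i$.

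The origin is entailed by $\psi$, so it is always in $K$. The set that opened the slot was $H$-closed and omitted $y_i$. Therefore $|O\setminus X_i|\ge1$ from the start.

In each later round, $O\cap X_i\to y_i$ is entailed by $\psi$ and so belongs to $H$. If Line 10 intersects $X_i$ with a set $X$, then $X$ is $H$-closed and omits $y_i$, so $O\cap X_i\not\subseteq X$. Hence $|O\setminus X_i|$ increases.

Since $O\setminus X_i\subseteq O\setminus B$, at most $|O\setminus B|$ rounds open or change slot $i$. Charge them to the variables deleted from this origin. Different slots are charged to different rules.

Every other round that receives a counterexample removes from $K$ a rule not entailed by $\psi$. That rule was deleted outright, since a shortened version would entail it. So each counterexample is charged to its own deletion. ∎

**Theorem 5** *Acyclic definite Horn theories of multiplicity $r\ge1$ and any depth can be revised from entailment, under deletions, with $O(rd^2\log n)$ queries. The algorithm is deterministic, runs in polynomial time, and uses acyclic Horn hypotheses.*

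**Proof** Run Algorithm 1 with the bounds $1,2,4,\dots$ in turn. With any bound $e$, a round costs $O(re\log n)$ queries by Lemmas 1 and 3, so the run costs $O(re^2\log n)$. By Lemma 4 the run succeeds once $e\ge d$. ∎

### 3.2 An Example Run of REVISEDELETIONS

Let $\varphi$ consist of $ab\to c$, $b\to e$, $c\to g$ and $e\to g$. Let $\psi$ be obtained by deleting $b$ from the first rule. Suppose the first counterexample is $a\to g$.

LOCATE starts with the cone $\{b,c,e,g\}$, which contains the cones $\{b,c\}$ and $\{b,e\}$. Say it chooses the second. The query $acg\to e$ is answered no, so $Z=\{b,e\}$ and $U=\{c,g\}$. The next cone is $\{c\}$, and $ag\to c$ is answered yes. A last query shows that $b\notin\{a,g\}^*$.

The algorithm opens the slot $(\{a,g\},c)$. This adds $a\to c$ to the hypothesis, which is now correct.

## 4. Revision with Additions and Deletions

We turn to the general model. Call a rule of $\psi$ *new* if it is not a rule of $\varphi$. There are at most $d$ new rules. Every other rule of $\psi$ stays in $K$, so any rule of $\psi$ violated by a $K$-closed set is new.

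Let $\mathcal O$ consist of $\emptyset$ and the bodies of $\varphi$. The body of each new rule differs from some member of $\mathcal O$ in at most $d$ variables. Put
$$D=\min\{m+1,\ 1+r+\dots+r^k\},\qquad L=5\big(d+\log(8m+8)\big).$$

The algorithm keeps at most $d$ sets that violate new rules. Each set omits only $\tilde O(D)$ variables, so its closure is cheap to compute. Each set also carries a prediction of the body of a rule that it violates. We show that a set can be shrunk only $O(dL)$ times, by charging the changes to mistakes in the prediction.

### 4.1 Subroutines

The first two lemmas supply closed sets with small complements.

**Lemma 6** *Let $H$ consist of some rules of $\varphi$ and further rules having at most $d$ distinct bodies. If $u\notin\mathrm{cl}_H(A)$, then there is an $H$-closed set $T\supseteq A$ with $u\notin T$ and $|\overline T|\le(d+1)D$. Given $H$, it can be found in polynomial time.*

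**Proof** Let $C=\mathrm{cl}_H(A)$. For each distinct body $B\not\subseteq C$ of $H$, choose a *witness* in $B\setminus C$. Every rule whose head is outside $C$ has such a body. Let $U$ be the least set that contains $u$ and contains the witness of every rule whose head is in $U$. Then $U$ misses $C$, and $T=\overline U$ is $H$-closed.

Every element of $U$ is reached from $u$, or from one of the at most $d$ witnesses of the further rules, by passing from heads to witnesses of rules of $\varphi$. From one starting point this reaches at most $1+r+\dots+r^k$ variables. It also reaches at most $m+1$, since each rule has one witness. ∎

**Lemma 7** (GROW) *If $u\notin A^*$, then $O(dD\log n)$ membership queries find a $\psi$-closed set $Z\supseteq A$ with $u\notin Z$ and $|\overline Z|\le(d+1)D$.*

**Proof** Start with $Z=A$ and a list of the other variables. By binary search, find the longest prefix of the list that can be added to $Z$ while keeping $u\notin Z^*$. Add it, discard the next variable, and repeat until the list is empty.

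The final $Z$ is maximal subject to $u\notin Z^*$. Lemma 6, applied to $\psi$ and $Z$, gives a $\psi$-closed superset that omits $u$ and omits at most $(d+1)D$ variables. By maximality this superset is $Z$. So there were at most $(d+1)D+1$ binary searches. ∎

The next two lemmas identify body variables and heads of new rules.

**Lemma 8** (BOUNDARY) *Let $X'\subset X$ be $K$-closed sets such that $X'$ is $\psi$-closed and $X$ is not. With $O(|\overline{X'}|\log n)$ membership queries one can find a set $W$ and a variable $v\in W\setminus X'$ such that:*

- *$X'\subset W\subseteq X$;*
- *$W$ is $K$-closed but not $\psi$-closed;*
- *$v$ is in the body of every rule of $\psi$ that $W$ violates.*

**Proof** List $X\setminus X'$ as $v_1\succ\dots\succ v_t$, and let $W_a=X'\cup\{v_1,\dots,v_a\}$.

Each $W_a$ is $K$-closed. Indeed, take a rule of $K$ with body inside $W_a$. Its head is in $X$. If its body lies in $X'$, so does its head. Otherwise its head comes after some $v_b$ with $b\le a$ in the order $\prec$, and so is in $W_a$.

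Testing whether $W_a$ is $\psi$-closed costs at most $|\overline{X'}|$ queries. Binary search finds $a$ such that $W_{a-1}$ is $\psi$-closed and $W_a$ is not. Take $W=W_a$ and $v=v_a$. A rule violated by $W$ whose body omitted $v$ would also be violated by $W_{a-1}$. ∎

**Lemma 9** *Let $T$ be $K$-closed, $A\subseteq T$, and $A^*\not\subseteq T$. Then the $\prec$-first element $y$ of $A^*\setminus T$ is the head of a new rule.*

**Proof** Since $y\notin A$, some rule of $\psi$ with head $y$ has its body in $A^*$. If this rule were not new, it would be in $K$. Its body variables would then precede $y$, and so lie in $T$. This would force $y\in T$. ∎

To predict bodies we use weighted majority (Littlestone and Warmuth, 1994), with the weight sharing of Herbster and Warmuth (1998). A *predictor* holds a probability distribution on $\mathcal O$, initially uniform. Its *prediction* $M$ is the set of variables $v$ for which the members of $\mathcal O$ containing $v$ have total weight above $1/2$.

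A *correction* is a pair $(v,1)$ with $v\notin M$, or a pair $(v,0)$ with $v\in M$. A set *agrees* with $(v,1)$ if it contains $v$, and with $(v,0)$ if it does not. On a correction, the predictor halves the weights of the sets that disagree and normalizes. It then replaces each weight $p$ by $\frac78p+\frac1{8|\mathcal O|}$. Stored as integers with a common denominator, the weights grow by $O(\log(m+2))$ bits per correction.

**Lemma 10** *If some $O\in\mathcal O$ disagrees with at most $d$ of $\ell$ consecutive corrections, then $\ell\le L$.*

**Proof** At least half of the weight disagrees with each correction, so normalization multiplies the weights by at least $4/3$. The weight of $O$ is therefore multiplied by at least $7/6$ when $O$ agrees, and by at least $7/12$ otherwise. Weights always lie between $1/(8m+8)$ and 1. Hence $(7/6)^\ell2^{-d}\le8m+8$. The claim follows from $(7/6)^5>2$. ∎

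### 4.2 Algorithm and Analysis

Besides $K$, the algorithm keeps a set $Y$ of known heads of new rules, and an ordered list of slots. Slot $i$ has a set $X_i$, a set $S_i$ of variables returned by BOUNDARY, and its own predictor, with prediction $M_i$. A new slot has $S_i=\emptyset$ and a fresh predictor.

Say that slot $i$ *escapes* a set $T$ if $(X_i\cap T)^*\not\subseteq T$. In that case let $\mathrm{first}(i,T)$ be the $\prec$-first element of $(X_i\cap T)^*\setminus T$. Both can be determined with $|\overline T|$ membership queries.

**Algorithm 2** REVISE$(\varphi)$. Each pass through the loop is a *round*.

```
 1  K := φ; Y := ∅; start with no slots
 2  loop
 3     P_i := X_i ∩ (M_i ∪ S_i ∪ Y) for every slot i        {proposed bodies}
 4     if y ∈ X_j* \ P_j* for some slot j and some y ∈ Y then
 5        Z := GROW(P_j, y)
 6        if Z violates a rule of K then remove that rule from K
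 7        else if X_j ∩ Z is not ψ-closed then X_j := X_j ∩ Z
 8        else
 9           (W, v) := BOUNDARY(X_j ∩ Z, X_j)
10           if some slot i < j escapes W then add first(i, W) to Y
11           else X_j := W; add v to S_j; correct predictor j with (v, 1)
12     else
13        H := K, plus (P_i → y) for all slots i and y ∈ (Y ∩ X_i*) \ X_i
14        if EQ(H) = "correct" then return H
15        let (A → u) be the counterexample
16        if H entails A → u then remove BLAME(H, A → u) from K
17        else
18           T := the set given by Lemma 6 for H, A and u
19           if no slot escapes T then append a new slot with set T
20           else
21              j := the first slot that escapes T;  y := first(j, T)
22              if y ∉ Y then add y to Y
23              else choose v ∈ P_j \ T;  X_j := X_j ∩ T;
                     if v ∈ M_j, correct predictor j with (v, 0)
```

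We first check that the algorithm is well defined, and then bound the number of rounds.

**Lemma 11** *Every step of Algorithm 2 can be carried out, and the following statements always hold.*

*(I1) Only rules not entailed by $\psi$ have left $K$, and $Y$ contains only heads of new rules.*

*(I2) Each $X_i$ is $K$-closed and not $\psi$-closed.*

*(I3) If $i<j$, then $(X_i\cap X_j)^*\subseteq X_j$.*

*Moreover, there are at most $d$ slots, and each addition to $Y$ in Line 10 or 22 enlarges $Y$.*

**Proof** The bound on slots follows from the invariants. By (I2), each $X_i$ violates a new rule. If $X_i$ and $X_j$ violated the same rule, with $i<j$, its body would lie in $X_i\cap X_j$. Then (I3) would put its head in $X_j$, a contradiction.

We prove the invariants by induction on rounds. Removing a rule from $K$ preserves (I2). Shrinking $X_j$ preserves (I3) for pairs in which $j$ is the smaller index. So when $X_j$ shrinks, we need check (I3) only for $i<j$.

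*Lines 6 and 7.* The set $Z$ is $\psi$-closed, so a rule that it violates is not entailed by $\psi$. If Line 7 is reached, $Z$ is also $K$-closed, and hence so is $X_j\cap Z$. For $i<j$, the set $(X_i\cap X_j\cap Z)^*$ lies in $X_j$ by (I3), and in $Z$ because $Z$ is $\psi$-closed.

*Lines 9 and 10.* The hypotheses of Lemma 8 hold, and
$$X_j\cap Y\subseteq P_j\subseteq X_j\cap Z\subseteq W\subseteq X_j.$$
Suppose slot $i<j$ escapes $W$. By Lemma 9, $\mathrm{first}(i,W)$ is the head of a new rule. It lies in $X_j$ by (I3), and it is not in $W$. So it is not yet in $Y$.

*Line 11.* Lemma 8 gives (I2), and the failure of the test in Line 10 gives (I3). Since $v\in X_j\setminus P_j$, we have $v\notin M_j\cup S_j$. In particular, $(v,1)$ is a correction.

*Lines 13–16.* The test in Line 4 failed, so $\psi$ entails all the rules $P_i\to y$ in $H$. Hence BLAME returns a rule of $K$.

*Lines 18 and 19.* The rules of $H$ outside $K$ have at most $d$ distinct bodies, so Lemma 6 applies. The set $T$ is $K$-closed. It is not $\psi$-closed, since $A\subseteq T$ and $u\in A^*\setminus T$. If no slot escapes $T$, then appending $T$ preserves (I3).

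*Lines 22 and 23.* By Lemma 9, $y$ is the head of a new rule. Suppose $y\in Y$ already. We have $y\in X_j^*\setminus T$. If $y\in X_j$, then $y\in P_j\setminus T$. Otherwise $P_j\to y$ is in $H$, and $P_j\not\subseteq T$ because $T$ is $H$-closed. In both cases $v$ can be chosen.

The set $X_j\cap T$ is $K$-closed, and it is not $\psi$-closed because slot $j$ escapes $T$. For $i<j$, the set $(X_i\cap X_j\cap T)^*$ lies in $X_j$ by (I3), and in $T$ because slot $i$ does not escape $T$. ∎

**Lemma 12** *The set of any one slot is shrunk at most $4dL$ times.*

**Proof** Fix a slot $j$. We first show that its predictor receives at most $dL$ corrections.

Consider the set of new rules whose bodies lie in $X_j$. It is nonempty by (I2), and it only shrinks, so it takes at most $d$ values. Group the corrections according to its value at the end of the round in which they occur. Each group consists of consecutive corrections.

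Fix a group. Let $B\to h$ be a new rule violated by $X_j$ at the end of the round of the group's first correction. At the end of the round of each later correction in the group, we still have $B\subseteq X_j$ and $h\notin X_j$. It follows that $B$ agrees with every correction in the group:

- after a correction $(v,0)$ we have $v\notin X_j$, so $v\notin B$;
- after a correction $(v,1)$ we have $X_j=W$, so $v\in B$ by Lemma 8.

No correction is ever repeated. After $(v,0)$ the variable $v$ has left $X_j$, and after $(v,1)$ it is in $S_j$. Since all corrections in the group agree with $B$, they therefore concern distinct variables.

Some $O\in\mathcal O$ differs from $B$ in at most $d$ variables, and so disagrees with at most $d$ corrections in the group. By Lemma 10 the group has at most $L$ members. This gives at most $dL$ corrections in all, and hence $|S_j|\le dL$.

There are two ways to shrink $X_j$ without a correction. In Line 7, the head $y$ of a new rule leaves $X_j^*$ permanently, which happens at most $d$ times. In Line 23 with $v\notin M_j$, a variable of $S_j\cup Y$ leaves $X_j$ permanently, which happens at most $dL+d$ times. The total is at most $2dL+2d\le4dL$. ∎

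**Theorem 13** *Let $\varphi$ be an acyclic definite Horn theory with $m$ rules, depth $k$, and multiplicity $r$. In the general model, $\varphi$ can be revised from entailment with*
$$O\Big(\min\{m+1,\ 1+r+\dots+r^k\}\cdot d^4\,(d+\log(m+n))^3\Big)$$
*queries. The algorithm is deterministic, runs in polynomial time, and need not know $d$. Its hypotheses are Horn theories with at most $m+d^2$ rules.*

**Proof** Every round but the last removes a rule from $K$, enlarges $Y$, appends a slot, or shrinks a slot. Each of the first three events happens at most $d$ times. By Lemmas 11 and 12, there are $O(d^2L)$ rounds.

When a slot is appended, its set omits at most $(d+1)D$ variables. Each later change removes only variables of $\overline Z$ or $\overline T$, of which there are at most $(d+1)D$. So all the sets $X_j$, $X_j\cap Z$, $W$ and $T$ omit $O(d^2LD)$ variables.

The queries of one round are as follows.

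- Lines 4 and 13 use $O(d^2)$.
- GROW and BLAME use $O(dD\log n)$.
- Line 7 and BOUNDARY use $O(d^2LD\log n)$.
- The at most $d$ tests for escape use $O(d^3LD)$.
- There is at most one equivalence query.

Multiplying by the number of rounds gives $O(Dd^4L^2(d+\log n))$, which is within the stated bound. All computation between queries takes polynomial time. ∎

For $r\ge2$ we have $D\le2r^k$, which gives the bound in Section 1.2.

### 4.3 An Example Run of REVISE

Let $\varphi$ be $ab\to c$ and let $\psi$ be $abe\to c$. Then $\mathcal O=\{\emptyset,\{a,b\}\}$.

The counterexample $ab\to c$ empties $K$. The counterexample $abe\to c$ opens a slot with $X_1=\{a,b,e\}$. The same counterexample then puts $c$ into $Y$.

Now $P_1=\emptyset$, which does not yield $c$. Say GROW returns $\{a,b\}$. BOUNDARY returns $v=e$. Both members of $\mathcal O$ disagree with this correction, so their weights remain equal.

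Next $P_1=\{e\}$. Say GROW returns $\{a,e\}$, so that BOUNDARY returns $v=b$. This correction gives $\{a,b\}$ the majority, and $P_1=\{a,b,e\}$. The next hypothesis is correct. The variable $a$ came from the initial theory, and no search was needed to find it.

## 5. Lower Bounds

Both lower bounds use the same constructions. A few edits install a small circuit in one of many possible places, and a query can inspect only one place.

### 5.1 Hiding a Circuit

A *gadget* is an acyclic theory $\Gamma$ on *inputs* $I$, a set of $g\ge1$ *gates*, and an *output* $y$. No input is a head. Each gate heads at most two rules. The output heads one rule and occurs in no body. Let $\|\Gamma\|$ be $g$ plus the number of variable occurrences in $\Gamma$.

Let $\Gamma'$ be any sublist of $\Gamma$. For $X\subseteq I$, put $f(X)=1$ if $\Gamma'$ entails $X\to y$, and $f(X)=0$ otherwise. For a theory $\varphi$, define
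$$\varphi_f=\varphi\cup\{X\to y: X\subseteq I,\ f(X)=1\}.$$
This theory reproduces the behavior of $\Gamma'$ without using any gates. We say that targets $\psi_1,\dots,\psi_R$ *hide* $\Gamma'$ if, on every clause, at most one of them disagrees with $\varphi_f$.

**Lemma 14** *In each of the following cases one can construct from $\Gamma$ a theory $\varphi$ in which no input is a head and no body lies inside $I$. For every sublist $\Gamma'$ of $\Gamma$, there are $R$ targets, each obtained from $\varphi$ by $O(\|\Gamma\|)$ edits, that hide $\Gamma'$.*

| | *Initial theory* | *Edits* | $R$ |
|---|---|---|---|
| (a) | depth $k\ge2$, multiplicity $r\ge2$ | additions | $\lfloor r^k/(4g)\rfloor$ |
| (b) | acyclic, multiplicity at most $r$ | deletions | $\lfloor r/(g+1)\rfloor$ |
| (c) | depth $k\ge3$, multiplicity $r\ge2$ | deletions, and additions to existing bodies | $\lfloor r^{k-1}/(4g)\rfloor$ |
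| (d) | cyclic, multiplicity 2, $O(Rg)$ rules | deletions | arbitrary |

**Proof** (a) Take a tree with root $y$ and all leaves at depth $k$. The root has $r-1$ children, and every other inner node has $r$. The variables are the nodes and the inputs. Let $\varphi$ have the rule $a\to\mathrm{parent}(a)$ for each node $a\ne y$.

In each group of sibling leaves, call one leaf the *anchor* and the others *spare*. There are $(r-1)^2r^{k-2}\ge r^k/4$ spare leaves. Choose $R$ disjoint *blocks* of $g$ spare leaves.

To obtain $\psi_b$, add the rules of $\Gamma'$, using block $b$ as the gates. Also, for each leaf $a$ in block $b$, add its anchor to the body of $a\to\mathrm{parent}(a)$. The resulting rule is subsumed by the anchor's own rule, so we may regard it as absent.

Consider a clause $X\to u$.

- Suppose $u$ is an input or a leaf. Then $\varphi_f$ entails the clause exactly when $u\in X$. The same holds for $\psi_b$, unless $u$ is in block $b$.
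- Suppose $u$ is an inner node and $X$ contains a node $a$ of the subtree rooted at $u$. Then $\varphi_f$ entails the clause. So does $\psi_b$, unless $a$ is in block $b$.
- Suppose $u$ is an inner node and $X$ misses its subtree. If $u\ne y$, none of the theories entails the clause, since in $\psi_b$ the gates feed only each other and $y$. If $u=y$, then $X\subseteq I$, and each of the theories entails the clause exactly when $f(X)=1$.

In every case at most one target disagrees with $\varphi_f$.

(b) Take $R$ disjoint copies of the gates, again called blocks, and one further variable $z$. For each block, $\varphi$ contains a copy of $\Gamma$ with $z$ added to every body. It also contains $a\to y$ for every gate $a$ of the block. All copies share $I$ and $y$. The output heads $R(g+1)\le r$ rules.

To obtain $\psi_b$, edit only the rules of block $b$. Delete the extra rules $a\to y$ and the copies of rules outside $\Gamma'$, and delete $z$ from the remaining rules.

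Consider a clause $X\to u$. All the theories agree if $u\in X$, $u\in I$, or $u=z$. If $u$ is a gate, the answer depends only on the rules of its block, so at most one target disagrees.

There remains the case $u=y\notin X$. If $\varphi$ entails the clause, the rules of a single block suffice to derive $y$, and only one target alters them. If $\varphi$ does not entail it, then $X$ contains no gate. In that case $\varphi_f$ and every $\psi_b$ entail the clause exactly when $f(X\cap I)=1$.

(c) Start from construction (a) with depth $k-1$. Add variables $z,z'$, the rule $z\to y$, and rules $z\to a$ and $z'\to a$ for each spare leaf $a$. In $\psi_b$, make each rule of $\Gamma'$ by rewriting the body of one of these extra rules with the same head. Delete the unused extra rules with heads in block $b$. Add anchors as before.

If $X$ contains neither $z$ nor $z'$, the unedited extra rules never fire, and the proof of (a) applies. Suppose $X$ contains one of them. If $u$ is not an inner node, only a target whose block contains $u$ can disagree with $\varphi_f$. If $u$ is an inner node, fix a spare leaf $a$ below it. Then $X\to u$ is entailed by $\varphi_f$, and by every target whose block does not contain $a$.

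(d) Modify (b) by giving each of the $R(g+1)$ rules for $y$ its own head $y_j$. Join these heads in a cycle $y_1\to y_2\to\dots\to y_1$, and let $y=y_1$. The $y_j$ are equivalent in all the theories concerned, so the proof of (b) applies. ∎

### 5.2 Horn Hypotheses

The teacher will answer according to $\varphi_f$, which has no small Horn representation. This method of proof is that of Hellerstein et al. (1996).

**Theorem 15** *Let $r,k\ge2$ and $t\ge1$. Consider an algorithm, possibly randomized and with unlimited time, whose hypotheses are theories over $V$ with fewer than $2^t$ rules. Suppose that it succeeds within $q$ queries with probability at least $1/2$, for every teacher and every target at distance at most $6t+1$.*

*(a) Under additions, there is an initial theory of depth $k$ and multiplicity $r$ for which $q\ge\frac12\lfloor r^k/(4t)\rfloor$.*

*(b) Under deletions, there is an initial theory of depth at most 2 and multiplicity at most $r$ for which $q\ge\frac12\lfloor r/(t+1)\rfloor$.*

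*These theories have $m+n=O(r^k+t)$ and $m+n=O(r+t)$, respectively.*

**Proof** Let $\Gamma=\Gamma'$ consist of $x_i\to a_i$ and $x_i'\to a_i$ for $1\le i\le t$, and $a_1\cdots a_t\to y$. Apply parts (a) and (b) of Lemma 14, with $g=t$. The constructions use $6t+1$ and $3t+1$ edits, respectively. We may assume $R\ge1$.

The function $f=\bigwedge_i(x_i\vee x_i')$ has $2^t$ minimal true sets. A set $X\subseteq I$ is $\varphi_f$-closed exactly when $f(X)=0$. Let $H$ be equivalent to $\varphi_f$, and let $X$ be a minimal true set. Then $X$ violates some rule $B\to h$ of $H$. The set $B\subseteq X$ violates that rule too, so $f(B)=1$ and $B=X$. Hence $H$ has at least $2^t$ rules, and no hypothesis of the algorithm is equivalent to $\varphi_f$.

Define the *ideal run* as follows. Membership queries are answered according to $\varphi_f$. Each equivalence query receives the first clause, in some fixed order, on which the hypothesis disagrees with $\varphi_f$. This run never succeeds.

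Now choose $b$ uniformly from $\{1,\dots,R\}$. Let the teacher for $\psi_b$ return that same first clause whenever it is a valid counterexample, and answer in any correct way otherwise.

Fix the algorithm's random choices. The first $q$ queries of the ideal run involve at most $q$ clauses, as membership queries or as counterexamples. At most $q$ targets disagree with $\varphi_f$ on any of these clauses. For every other target, the real run coincides with the ideal run for $q$ queries. So the probability of success is at most $q/R$, and $q\ge R/2$. ∎

Once subsumed rules are dropped, the targets in part (a) also have depth at most $k$ and multiplicity at most $r$. So the bound holds even if the target is promised to stay in the class of the initial theory.

### 5.3 Arbitrary Hypotheses

We now allow a hypothesis to be any Boolean circuit that classifies clauses. This includes Horn theories with auxiliary variables.

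We use the following result of Goldreich et al. (1986) and Håstad et al. (1999). If one-way functions exist, there is a polynomial-time computable family $F_\kappa:\{0,1\}^\lambda\to\{0,1\}$, with $\kappa\in\{0,1\}^\lambda$, that is *pseudorandom*. This means that no randomized polynomial-time oracle algorithm distinguishes $F_\kappa$, for uniform $\kappa$, from a uniformly random function with more than negligible advantage. The use of such functions to show hardness of learning goes back to Valiant (1984).

**Theorem 16** *If one-way functions exist, there is a polynomial $p$ with the following property. Let $r,k\ge2$ be functions of $\lambda$, computable in time polynomial in $\lambda$, with $r^k\le\lambda^{O(1)}$.*

*(a) There are initial theories of depth $k$, multiplicity $r$ and size $\lambda^{O(1)}$ on which, for all large $\lambda$, any given randomized polynomial-time algorithm needs more than $r^k/p(\lambda)$ queries to recover from $p(\lambda)$ additions.*

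*(b) There are acyclic initial theories of multiplicity at most $r$ and size $\lambda^{O(1)}$ on which, for all large $\lambda$, any given such algorithm needs more than $r/p(\lambda)$ queries to recover from $p(\lambda)$ deletions.*

*Here an algorithm recovers if it succeeds with probability at least $1/2$, for every teacher and every target within the stated distance.*

**Proof** *The gadget.* Take a polynomial-size circuit for $(\kappa,x)\mapsto F_\kappa(x)$, with binary AND and OR gates and with negations only at the inputs. Replace its literals by variables $x_i^0,x_i^1,\kappa_i^0,\kappa_i^1$, obtaining a monotone circuit $C$. Form the monotone circuit
$$\bigvee_i(x_i^0\wedge x_i^1)\ \vee\ \Big(C\wedge\bigwedge_i(x_i^0\vee x_i^1)\Big),$$
again with binary gates. Write each AND gate as one rule and each OR gate as two, and let the top gate imply $y$.

The inputs $I$ are the variables $x_i^0,x_i^1$. The variables $\kappa_i^0,\kappa_i^1$ are gates, each the head of a rule with empty body. This defines a gadget $\Gamma$ that does not depend on $\kappa$. Let $\Gamma'$ be obtained by removing the rules for $\kappa_i^{1-\kappa_i}$.

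Put $X_x=\{x_i^{x_i}:1\le i\le\lambda\}$. Then $f(X_x)=F_\kappa(x)$. On any other set $X\subseteq I$, the value $f(X)$ is 1 if $X$ contains both variables of some pair, and 0 otherwise.

Apply Lemma 14(a) or (b). Let $p(\lambda)$ exceed both $16(g+1)$ and the number of edits used. It suffices to rule out success within $q=\lfloor R/4\rfloor$ queries, and we may assume $q\ge1$. Suppose that an algorithm achieves this for infinitely many $\lambda$.

*The distinguisher.* Given an oracle $F$, define $f$ as above with $F$ in place of $F_\kappa$. Inputs are never derived. So the $\varphi_f$-closure of $X$ is the $\varphi$-closure of $X+y$ if $f(X\cap I)=1$, and of $X$ otherwise. It can be computed with one oracle call.

The distinguisher runs the revision algorithm on $\varphi$, stopping it after $q$ queries or when its polynomial time bound expires. It answers membership queries according to $\varphi_f$. For an equivalence query $H$, it draws $\lambda$ independent uniform strings $x$. It returns the first clause $X_x\to y$ that $H$ classifies differently from $F(x)$. If there is no such clause, it stops and accepts. If this never happens, it rejects.

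*A random oracle.* The distinguisher makes polynomially many oracle calls. Except with negligible probability, the strings drawn for an equivalence query are distinct and have not been submitted to the oracle before. In that case $H$ matches $F$ on all of them with probability $2^{-\lambda}$. So the distinguisher accepts with negligible probability.

*The oracle $F_\kappa$.* Choose $b$ uniformly. Let the teacher for $\psi_b$ draw strings in the same way. It returns the distinguisher's clause when that clause exists and is a valid counterexample, and answers in any correct way otherwise. Use the same random choices in the real run and in the simulation.

The simulation is independent of $b$. It involves at most $q$ clauses as membership queries or counterexamples. So with probability at least $1-q/R\ge3/4$, the target $\psi_b$ agrees with $\varphi_f$ on all of them. On this event, the two runs coincide until the simulation stops. If the real run also succeeds within $q$ queries, the distinguisher must have failed to find a counterexample, and so has accepted.

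The distinguisher therefore accepts with probability at least $1/2-1/4$ for infinitely many $\lambda$. This contradicts pseudorandomness. ∎

In Theorem 16 the targets, and the initial theories of part (b), may have depth polynomial in $\lambda$. Theorems 5 and 13 allow this.

**Corollary 17** *Fix $\varepsilon>0$. No algorithm with polynomial-size Horn hypotheses over $V$ revises acyclic theories with $\tilde O(r^{1-\varepsilon})$ queries under deletions, or with $\tilde O(r^{(1-\varepsilon)k})$ queries under additions. The latter holds even for fixed $r\ge2$, and even for fixed $k\ge2$. If one-way functions exist, the same is true of polynomial-time algorithms with arbitrary hypotheses.*

**Proof** Let $Q$ be $r$ for deletions and $r^k$ for additions, and let $Q\to\infty$.

In Theorem 15 take $t=\lceil\log^2Q\rceil$. Then $2^t$ eventually exceeds any polynomial bound on hypothesis size. Both $d$ and $\log(m+n)$ are polylogarithmic in $Q$, while $\Omega(Q/\log^2Q)$ queries are needed.

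In Theorem 16 take $Q=\Theta(\lambda^c)$. For large $\lambda$, both $p(\lambda)$ and the factor hidden by $\tilde O$ are at most $\lambda^{c_0}$, where $c_0$ does not depend on $c$. Choosing $c>2c_0/\varepsilon$ gives a contradiction. ∎

In particular, under additions these algorithms admit no query bound of the form $h(k)\cdot\mathrm{poly}(r,d,\log(m+n))$, for any function $h$.

The proofs of Theorems 15 and 16 apply equally to parts (c) and (d) of Lemma 14. So if new rules are forbidden, as in Goldsmith and Sloan (2005), the lower bound is still $r^{k-1}$ up to the same factors. If the initial theory may be cyclic, then deletions alone require $m$ queries up to those factors, even at multiplicity 2. Acyclicity therefore cannot be dropped from Theorem 5.

## 6. Conclusions and Open Questions

For revision from entailment, depth and multiplicity determine the worst-case value of a nearly correct acyclic theory. Deletions cost about $r$ queries at any depth. Additions cost about $r^k$. Their query complexity is therefore fixed-parameter tractable in $r$ and $k$ together, but in neither parameter alone. At multiplicity 2, deletions need only $O(d^2\log n)$ queries, while polylogarithmically many additions can force an algorithm with small Horn hypotheses to ask nearly as many queries as the theory has rules.

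Several questions remain. We have not tried to optimize the dependence on $d$, and the exponents in Theorem 13 can probably be reduced. When heads are distinct, is the factor $k+1$ necessary? When new rules are forbidden, is the right bound $r^{k-1}$ or $r^k$? How do clauses without heads affect the bound for deletions? Finally, our lower bounds concern the worst theory with given $r$ and $k$. Is there a combinatorial parameter that determines the cost of revising each individual theory?
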